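# Identifiable but Not Root-n: Local Minimax Rates for Fully Mixed Box–Cox ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent component analysis (ICA) can be combined with Box–Cox transformations learned from the same data. Jalili, Liu, Calhoun and Lin (2026) proposed this model and stated a root-$n$ rate for the exponents and an oracle property for the demixing matrix. We determine how far such guarantees extend. Consider a model in which the mixing matrix and its inverse have no zero entry, the sources have densities, and at most one source is Gaussian. Over a small nonparametric neighborhood of it, the minimax rate is either exactly $n^{-1/2}$ or exactly $n^{-1/6}$. The slow rate occurs for one explicit identifiable family, with two channels on the logarithmic scale, one Gaussian source and one source of chi type. It applies to both the exponents and the demixing matrix, although the latter can be estimated at rate $n^{-1/2}$ when the exponents are known. Truncating this family gives models with bounded sources in which unknown exponents inflate the asymptotic variance by an arbitrarily large factor. If zero entries are allowed, an $n^{-1/6}$ lower bound occurs in every dimension.

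**Key words:** Blind source separation, Box–Cox transformation, Minimax lower bound, Oracle property, Singular information

## 1 Introduction

ICA represents a random vector as a linear mixture of independent sources. The mixing matrix is identifiable, up to order and scale, when at most one source is Gaussian (Comon, 1994). Under regularity conditions it can be estimated efficiently at rate $n^{-1/2}$ (Chen and Bickel, 2006). When the mixture is linear only after a change of measurement scale, that scale must be estimated too. The AdaptICA method of Jalili et al. (2026) does so within the family of Box and Cox (1964). Its authors state that the estimated exponents are $\sqrt n$-asymptotically normal when a Hessian is nonsingular, and that the demixing matrix is estimated as accurately as if the exponents were known. They also observe that the two sets of parameters might offset each other.

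Earlier work describes two forms of such offsetting. In Box–Cox regression, estimating the exponent can greatly inflate the variance of the coefficients (Bickel and Doksum, 1981), although Hinkley and Runger (1984) objected that coefficients on different scales are not comparable. In post-nonlinear ICA (Taleb and Jutten, 1999; Achard and Jutten, 2005), identifiability can fail outright (Zhang and Hyvärinen, 2009). Gyotoku (2026) studies exact ambiguities through functional equations for log-densities, and Buchholz et al. (2022) study local ones through measure-preserving flows. For linear ICA with more sources than channels, Xiao et al. (2026) examine an identifiable rotation that is hard to estimate. These results do not give the attainable rate for Box–Cox ICA.

We find that rate near every fully mixed model with source densities and at most one Gaussian source. It is $n^{-1/2}$ except in one family, a simple member of which is

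$$
\log x_1=Z+R,\qquad \log x_2=Z+2R,\tag{1}
$$

with $Z$ standard normal and $R$ an independent standard Rayleigh variable. This model is identifiable, yet the minimax rate near it is $n^{-1/6}$. The same rate holds for a function of the demixing matrix that is unchanged by rescaling channels or sources, so the loss does not come from a choice of units.

The exponent $1/6$ is familiar from singular parametric models (Rotnitzky et al., 2000) and finite mixtures (Heinrich and Kahn, 2018). Our lower bound uses their mechanism, a curve of laws with vanishing first derivative. What is new is the existence and classification of such singularities in Box–Cox ICA, and a matching upper bound when the source laws are unknown.

Section 2 defines the model and an estimator. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the appendices.

## 2 Methodology

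Let $x\in(0,\infty)^T$ with $T\ge2$. Write $T_\lambda(x)_j=(x_j^{\lambda_j}-1)/\lambda_j$, read as $\log x_j$ when $\lambda_j=0$. The channels are divided into known groups, and $\lambda$ lies in the space $\mathcal V\subset\mathbb R^T$ of vectors that are constant on each group. A common exponent and separate exponents are both included.

A *model* $m=(\theta,\nu)$ consists of a parameter $\theta=(\lambda,W)$, with $W$ invertible, and a product probability measure $\nu$ carried by the open convex set $\Omega_\theta=WT_\lambda((0,\infty)^T)$. We observe $n$ independent copies of

$$
x=T_\lambda^{-1}(W^{-1}s),\qquad s\sim\nu,
$$

and write $P_m$ for the law of $x$. Fix a reference model $m_0=(\theta_0,\nu_0)$ and put $A_0=W_0^{-1}$.

**Assumption A.** The model $m_0$ is *fully mixed*: neither $A_0$ nor $W_0$ has a zero entry. Its sources have Lebesgue densities, and at most one is Gaussian.

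The neighborhood $\mathcal N_\rho$ consists of the models such that $\|\theta-\theta_0\|\le\rho$, the Lévy–Prokhorov distance from $\nu$ to $\nu_0$ is at most $\rho$, and $WA_0$ has unit diagonal. The last condition fixes the scale of the sources. Members of $\mathcal N_\rho$ need not have densities or moments. The local minimax risk for a function $\vartheta$ of $\theta$ is

$$
\mathcal R_n(\vartheta)=\inf_{\hat\vartheta}\sup_{m\in\mathcal N_\rho}\big(E_m\|\hat\vartheta-\vartheta\|^2\big)^{1/2}.
$$

When $T=2$ we also consider the cross-ratio $\kappa=W_{12}W_{21}/(W_{11}W_{22})$, which is invariant under rescaling rows and columns.

**Definition.** A model satisfying Assumption A is *exceptional* if $T=2$, $\lambda_0=0$, and for some $\gamma\in\mathcal V$ and constants $a_j,\mu_j$,

$$
\gamma_j\log x_j=Z+a_jR+\mu_j\quad(j=1,2),\qquad a_1a_2=2.\tag{2}
$$

Here one source is an affine function of $Z\sim N(0,1)$. The other is an affine function of $R$, whose density is

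$$
f_R(r)=C_{\pm}|r|^{q-1}e^{br-r^2/2}\quad\text{for }\pm r>0,\tag{3}
$$

with $q>0$, $b\in\mathbb R$ and $C_\pm\ge0$. We write $\sigma=a_1+a_2$. Note that $\sigma\neq0$ and $a_1\ne a_2$.

Our upper bounds use a minimum-distance estimator (Wolfowitz, 1957). Let $\phi_P$ be the characteristic function of $P$, and set

$$
d(P,Q)^2=\int|\phi_P(\omega)-\phi_Q(\omega)|^2(1+\|\omega\|^2)^{-T}\,d\omega .
$$

Choose $\hat m\in\mathcal N_\rho$ whose distance from the empirical law $\mathbb P_n$ is within $n^{-1/2}$ of the infimum. Selecting from a countable $d$-dense subset makes this choice measurable. Since $E_m\,d(\mathbb P_n,P_m)^2\le C/n$, the triangle inequality gives

$$
\sup_{m\in\mathcal N_\rho}E_m\,d(P_{\hat m},P_m)^2\le C/n.\tag{4}
$$

Throughout, $c$ and $C$ are positive constants that may depend on $m_0$ and $\rho$.

## 3 Theoretical results

By (4), the main question is how much the parameter can change when the law changes little. The first result answers it.

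**Theorem 1 (Identifiability and stability).** *Under Assumption A there is $\rho_0>0$ such that the following hold for all $m,\tilde m\in\mathcal N_{\rho_0}$, with $\delta=\|\tilde\theta-\theta\|$.*

*(a) If $m_0$ is not exceptional, or if $\lambda=\tilde\lambda$, then $d(P_m,P_{\tilde m})\ge c\,\delta$.*

*(b) If $m_0$ is exceptional, then $d(P_m,P_{\tilde m})\ge c\,\delta(\delta+\|\lambda\|)^2$.*

*Moreover, under an exceptional model, $T_\lambda(x)$ is an invertible linear mixture of independent sources for no $\lambda\in\mathbb R^2$ other than $0$.*

Thus exceptional models are globally identifiable, and no law in their neighborhood has two parameter values there. The proof is in Appendices A and B. The next result shows that the powers of $\delta$ cannot be improved.

**Theorem 2 (Local minimax rates).** *Let Assumption A hold and fix $0<\rho\le\rho_0$.*

*(a) If $m_0$ is not exceptional, then $\mathcal R_n(\lambda)\asymp\mathcal R_n(W)\asymp n^{-1/2}$.*

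*(b) If $m_0$ is exceptional, then $\mathcal R_n(\lambda)\asymp\mathcal R_n(W)\asymp\mathcal R_n(\kappa)\asymp n^{-1/6}$.*

*The minimum-distance estimator attains these rates. The lower bounds still hold if only models are allowed in which $x$ has a density with compact support in $(0,\infty)^T$.*

Part (a) needs no Hessian, smoothness or bounded-support condition. Under Assumption A it covers every model with $T\ge3$ or $\lambda_0\ne0$. The proof is in Appendix C.

Exceptional models have unbounded sources, and the supports used in part (b) grow with $n$. Jalili et al. assume bounded support; their full list of conditions is in a supplement that we have not seen. We therefore also compare known and unknown exponents at fixed bounded models.

**Theorem 3 (Failure of the oracle property).** *Let $m_0$ be exceptional and fix $0<\rho\le\rho_0$.*

*(a) If $\lambda$ is known, there are estimators with $nE_m\|\hat W-W\|^2\le C$ and $nE_m(\hat\kappa-\kappa)^2\le C$ for all $m\in\mathcal N_\rho$.*

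*(b) For each sufficiently large $L$ there is a curve of models $m_{t,L}\in\mathcal N_\rho$, $|t|<t_L$, with sources bounded by $CL$, that has the following property. If an estimator based on the data alone satisfies $\sqrt n(\hat\kappa-\kappa)\Rightarrow N(0,v_t)$ at every $m_{t,L}$, then $v_t\ge e^{L^2/3}$ for almost every $t$.*

So bounded support does not yield an oracle property, even up to a universal constant factor. Finally, full mixing cannot be dropped from Theorem 2(a), whatever the number of channels.

**Theorem 4 (Slow rates in every dimension).** *Let $T\ge2$, and let $m_0$ be given by $\log x_1=Z$ and $\log x_k=Z+R_k$ for $k\ge2$. Here $Z\sim N(0,1)$ and $R_k\sim\mathrm{Gamma}(q_k,1)$ are independent. For every grouping and every $\rho>0$, both $\mathcal R_n(\lambda)$ and $\mathcal R_n(W)$ are at least $cn^{-1/6}$.*

We do not prove a matching upper bound in this case. Theorems 3 and 4 are proved in Appendix D.

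## 4 Examples

### 4.1 Example 1: A common exponent

Model (1) is exceptional with $\gamma=(1,1)$, $q=2$ and $b=0$. Any chi distribution may replace the Rayleigh law.

To see the mechanism, move the exponent slightly away from zero. To first order, and apart from separate changes of scale for each source, the point $(z,r)$ moves along the field

$$
\Theta(z,r)=(q+br-r^2,\ zr).\tag{5}
$$

When $b\ne0$, the term $br$ comes from a simultaneous change in $W$. If $f$ is the joint density of $(Z,R)$, then

$$
\operatorname{div}(\Theta f)/f=-z(q+br-r^2)+z(q+br-r^2)=0.\tag{6}
$$

The field therefore mixes the sources while preserving their joint law. For $b=0$ it is, up to time reversal, the radial form of the Nosé–Hoover thermostat of molecular dynamics (Hoover, 1985).

### 4.2 Example 2: Separate exponents

Let $T=2$ and $\mathcal V=\mathbb R^2$, and let $A_0=(A_{jk})$ be any invertible matrix with positive entries. Take $s_1=Z$ and $s_2=\{2A_{11}A_{21}/(A_{12}A_{22})\}^{1/2}R$, with $R$ a chi variable. At $\lambda_0=0$, equation (2) holds with $\gamma_j=1/A_{j1}$. Hence every such mixing matrix has the slow rate for suitable sources.

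### 4.3 Example 3: Three channels

Jalili et al. simulate from the matrix with rows $(1,2,3)$, $(2,1,1)$ and $(1,3,1)$. All its minors are nonzero. Theorem 2(a) applies to every model with this matrix whose sources have densities and include at most one Gaussian.

## 5 Conclusion and future directions

Under Assumption A, Box–Cox ICA has exactly two local minimax rates. Root-$n$ estimation holds under weak conditions outside the exceptional family. Near that family, unknown exponents raise the sample size needed for accuracy $\varepsilon$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-6}$.

Three questions remain. We have not classified the rates for mixing matrices with zeros. We have not treated reference models with several Gaussian sources, where $\lambda$ may be identifiable although $W$ is not. Finally, our estimator uses the neighborhood and has no computational guarantee, so a practical procedure with the same rates would be useful.

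## Appendix A: First-order analysis

Let Assumption A hold. Write $A_{jk}$ and $W_{kj}$ for the entries of $A_0$ and $W_0$, and $\Omega_0$ for $\Omega_{\theta_0}$. Expectations are under $\nu_0$, whose marginal densities are $f_k$.

Consider two sequences of models $m,\tilde m\in\mathcal N_\rho$ with $\rho\to0$. We suppress the index, and put $\delta=\|\tilde\theta-\theta\|>0$ and $d=d(P_m,P_{\tilde m})$. The transition map

$$
\Psi(s)=\tilde W\,T_{\tilde\lambda}\big(T_\lambda^{-1}(W^{-1}s)\big)
$$

is smooth in $(\theta,\tilde\theta,s)$ and is the identity when $\theta=\tilde\theta$. Along a subsequence, $(\Psi-\mathrm{id})/\delta$ converges with all derivatives on compact subsets of $\Omega_0$ to

$$
\xi(s)=W_0\big(\dot\lambda_jh_j(y_j)\big)_{j\le T}+Ms,\qquad y=A_0s=T_{\lambda_0}(x).\tag{7}
$$

Here $\dot\lambda=\lim(\tilde\lambda-\lambda)/\delta\in\mathcal V$, the matrix $M=\lim(\tilde W-W)A_0/\delta$ has zero diagonal, and $(\dot\lambda,M)\ne0$. The analytic functions $h_j$ satisfy

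$$
h_j'(y_j)=\log x_j,\qquad h_j''(y_j)=1/Y_j,\qquad Y_j=1+\lambda_{0j}y_j>0.
$$

For sequences of Schwartz distributions, $O(\cdot)$ and $o(\cdot)$ refer to their values on each test function. By the Banach–Steinhaus theorem, such estimates are uniform on bounded sets of test functions. They are therefore preserved by differentiation, by multiplication with sequences bounded in $C^\infty$, and by tensor products with bounded sequences. Since $d$ is a negative Sobolev norm,

$$
\Psi_*\nu=\tilde\nu+O(d),\qquad \Psi^{-1}_*\tilde\nu=\nu+O(d)\qquad\text{on }\Omega_0.\tag{8}
$$

**Lemma 1.** *Suppose $d=o(\delta)$. Fix $k$, and let $\varphi(s_k)$ and $\psi(s_{-k})$ be mean-zero test functions on open sets $I$ and $J$ with $I\times J\subset\Omega_0$. Then*

$$
E[\xi\cdot\nabla(\varphi\psi)]=0.\tag{9}
$$

*Proof.* We may assume $\nu_0(I\times J)>0$. Choose test functions $\varphi_*,\psi_*$ on $I,J$ with nonzero means. Subtract $o(1)$ multiples of them from $\varphi,\psi$ so that these have mean zero under $\nu$. Put $S=\Psi_*\nu$. Since $\tilde\nu$ is a product, (8) gives

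$$
S(\varphi\psi)S(\varphi_*\psi_*)-S(\varphi\psi_*)S(\varphi_*\psi)=O(d).
$$

The second product is $O(\delta^2)$, and $S(\varphi_*\psi_*)$ has a nonzero limit. Hence $S(\varphi\psi)/\delta\to0$. This ratio also converges to the left side of (9). ∎

**Lemma 2.** *If (9) holds for all such $k,\varphi,\psi$, then $m_0$ is exceptional. For some representation (2) and some $\eta\ne0$, we have $\dot\lambda=\eta\gamma$ and, in the coordinates $(z,r)$,*

$$
\xi=\eta\Big(\tfrac12z^2-r^2+br,\ \ zr+\tfrac\sigma2r^2\Big)+\big(l_1(z),l_2(r)\big),\tag{10}
$$

*where $l_1,l_2$ are affine.*

*Proof.* Let $K_k$ be the smallest closed interval carrying $s_k$, and let $J_k$ be the interior of $\prod_{l\ne k}K_l$. The box $\prod_lK_l$ lies in the closure of $\Omega_0$. Since $A_0$ has no zero entry, $K_k\times J_k\subset\Omega_0$.

For a mean-zero test function $\psi$ on $J_k$, put

$$
\alpha(t)=E[\xi_k(t,s_{-k})\psi],\qquad \beta(t)=\sum_{l\ne k}E[\xi_l(t,s_{-k})\partial_l\psi].
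$$

By (9), $\int(\alpha\varphi'+\beta\varphi)f_k=0$ whenever $\int\varphi f_k=0$. Thus, for some real $\beta_0$,

$$
(\alpha f_k)'=(\beta-\beta_0)f_k\tag{11}
$$

as distributions on an open interval containing $K_k$.

Call $t\in K_k$ a *flat level* of $s_k$ if $\xi_k(t,\cdot)$ is constant on $J_k$. If $t$ is not flat, then $\xi_k(t,s_{-k})$ is not almost surely constant, because it is analytic and $s_{-k}$ has a density. We can then choose $\psi$ with $\alpha(t)\ne0$. By (11), near $t$ the density $f_k$ is either zero, or smooth and positive. This has two consequences.

- **(i)** Every finite endpoint of $K_k$ is flat. If $\lambda_0\ne0$, every source has a finite endpoint, because $Y_j>0$ and the sources are independent.
- **(ii)** A source with no flat level is Gaussian. Indeed, $\lambda_0=0$ by (i), and the support of $f_k$ is open and closed, so $f_k$ is smooth and positive on $\mathbb R$. Since $\xi$ is quadratic and $E\psi=0$, we have $\deg\alpha\le1$ and $\deg\beta\le2$. Take $\alpha\not\equiv0$. Then $f_k'/f_k$, having no pole, is a polynomial of degree at most two. Integrability forces $f_k$ to be Gaussian.

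In the coordinates $y$, the Hessian of $\xi_k$ is $\operatorname{diag}(W_{kj}\dot\lambda_j/Y_j)$. On a flat level its quadratic form vanishes in the tangent directions $e_i/W_{ki}-e_j/W_{kj}$. Hence, on such a level,

$$
\frac{\dot\lambda_i}{W_{ki}Y_i}+\frac{\dot\lambda_j}{W_{kj}Y_j}=0\qquad(i\ne j).\tag{12}
$$

For $T=2$ this reads

$$
\dot\lambda_1A_{1l}/Y_1=\dot\lambda_2A_{2l}/Y_2,\qquad l\ne k.\tag{13}
$$

*Case 1: $\dot\lambda=0$.* Each nonzero row of $M$ gives a source with no flat level. By (ii), exactly one row, say row $k$, is nonzero. In (11), $\beta=0$ and $\alpha$ can be taken to be a nonzero constant. No Gaussian density solves this equation, a contradiction.

*Case 2: $\dot\lambda\ne0$ and $T\ge3$.* The equations (12) would force $\dot\lambda=0$, so no level is flat. All sources are then Gaussian, a contradiction.

*Case 3: $\dot\lambda\ne0$, $T=2$ and $\lambda_0\ne0$.* Translate and reflect the sources so that each has left endpoint $0$. Equation (13) holds on both edges $\{s_k=0\}$, so $Y_1$ and $Y_2$ are proportional along each edge. One of them is nonconstant there, so both exponents are nonzero. Both edges therefore lie on lines through $Y=0$, and

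$$
Y_j=\lambda_{0j}(A_{j1}s_1+A_{j2}s_2)
$$

with positive coefficients. Now (13) gives $\dot\lambda=\eta\lambda_0$ with $\eta\ne0$. Since $Y_j\asymp\|s\|$ in the quadrant,

$$
D\xi=\eta\log\|s\|\cdot \mathrm{Id}+O(1).
$$

Subtract from $\xi_k$ its constant value on $\{s_k=0\}$, which does not affect (9). Integration gives $\xi_k=s_k\{\eta\log\|s\|+O(1)\}$.

Next, $\partial_1\xi_1(0,s_2)=\eta\log s_2+\text{const}$. We can therefore choose $\psi$ with $\alpha(0)=0$ and $\alpha'(0)\ne0$, and likewise for the second source. By (11), each $f_k$ is smooth and positive on some $(0,t_0]$, with $tf_k'(t)/f_k(t)=q_k-1+O(t)$. Integrability gives $q_k>0$. For $f=f_1f_2$ it follows that

$$
\operatorname{div}(\xi f)/f=\eta(q_1+q_2)\log\|s\|+O(1)\quad\text{on }(0,t_0]^2.
$$

By (9), the left side is a function of $s_1$ plus a function of $s_2$. Its alternating sum over the corners of $[t,t_0]^2$ is thus zero. The alternating sum of the right side diverges as $t\downarrow0$, a contradiction.

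*Case 4: $\dot\lambda\ne0$, $T=2$ and $\lambda_0=0$.* Some source, say $s_2$, is not Gaussian and so has a flat level. Then (13) gives $\dot\lambda_1A_{11}=\dot\lambda_2A_{21}\ne0$. Since $A_0$ is invertible, (13) fails for the other column, so $s_1$ is Gaussian.

Let $Z$ be $s_1$ standardized, and let $R$ be $s_2$ minus its flat level. Choose $\eta$ so that $\gamma=\dot\lambda/\eta$ satisfies $\gamma_jy_j=z+a_jr+\mu_j$. Up to affine terms, $\xi$ moves $\gamma_jy_j$ with velocity $\eta(z+a_jr)^2/2$. Use $a_j^2=\sigma a_j-a_1a_2$ and flatness at $r=0$. This gives (10) for some $b$, with $\frac12a_1a_2r^2$ in place of $r^2$ in the first component.

Since $E\varphi'(Z)=E[Z\varphi(Z)]$, equation (9) becomes

$$
E\big[(bR-\tfrac12a_1a_2R^2)\psi(R)+R\psi'(R)\big]=0\quad\text{whenever }E\psi(R)=0.
$$

Hence $(rf_R)'=(q+br-\frac12a_1a_2r^2)f_R$ for some $q$. The solutions are $C_\pm|r|^{q-1}\exp(br-a_1a_2r^2/4)$. As $a_1a_2\ne0$, integrability requires $q>0$ and $a_1a_2>0$. Rescaling $R$ makes $a_1a_2=2$. ∎

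## Appendix B: Proof of Theorem 1

### B.1 The linear bound

If (a) failed for every $\rho_0$ and $c$, there would be sequences as in Appendix A with $d=o(\delta)$. Lemmas 1 and 2 would show that $m_0$ is exceptional and $\dot\lambda\ne0$. This contradicts either hypothesis of (a).

### B.2 The cubic bound

Put $\epsilon=\delta+\|\lambda\|$. If (b) fails, there are sequences with $d=o(\delta\epsilon^2)$. Lemma 2 applies, and we use its coordinates $(z,r)$ for both models. We work on a bounded open rectangle whose closure avoids $r=0$ and on which $f_R>0$. Call a sequence of polynomials, Laurent polynomials, or differential operators with such coefficients *tame* if its degrees, orders and coefficients are bounded.

Put $\tau=\tilde\lambda-\lambda$. The map $T_{\tilde\lambda_j}\circ T_{\lambda_j}^{-1}$ has derivative $(1+\lambda_jy)^{\tau_j/\lambda_j}$, so its Taylor series is

$$
y+\sum_{i\ge2}\tau_j(\tau_j-\lambda_j)\cdots(\tau_j-(i-2)\lambda_j)\frac{y^i}{i!}.\tag{14}
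$$

Thus $\Psi=\mathrm{id}+\delta\zeta+O(\delta\epsilon^3)$ in $C^\infty$. Here $\zeta$ is a polynomial field of degree at most four, $\zeta\to\xi$, and its coefficients of degree $i$ are $O(\epsilon^{(i-2)_+})$. The same holds for $\Psi^{-1}$, with limit $-\xi$.

**Step 1: The source laws are close to smooth ones.** Taylor expansion of test functions in (8) gives

$$
\tilde\nu+\delta\{\operatorname{div}(\xi^*\tilde\nu)+\epsilon\mathcal D\tilde\nu\}=\nu+o(\delta\epsilon^2),\tag{15}
$$

where $\xi^*\to\xi$ is quadratic and $\mathcal D$ is tame with polynomial coefficients.

Choose a bounded sequence of test functions $\psi(r)$ with

$$
\nu_2(\psi)=0,\qquad\tilde\nu_2(r\psi)=0,\qquad\tilde\nu_2(r^2\psi)=1.
$$

This is possible because the three limiting functionals are linearly independent. By (15), $\tilde\nu_2(\psi)=O(\delta)$. Hence $\int\xi_1^*\psi\,d\tilde\nu_2$ is a constant tending to $-\eta$, plus $\delta$ times a tame polynomial. Integrate (15) against $\psi$ and divide by $\delta$. For $S=\tilde\nu_1$ we obtain

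$$
S'=g_0S+\epsilon\mathcal D_1S+o(\epsilon^2),\tag{16}
$$

where $g_0$ and $\mathcal D_1$ are tame and polynomial in $z$.

Similarly, integrate (15) against $\varphi(z)$ with $\nu_1(\varphi)=0$ and $\tilde\nu_1(z\varphi)=1$. Up to terms of order $\epsilon$, the coefficient of the derivative is now $(\eta+o(1))(r-r_*)$ with $r_*\to0$. Translate $r$ by $r_*$ in both models, which preserves the properties of $\zeta$. Dividing by the coefficient gives (16) for $S=\tilde\nu_2$, with Laurent polynomials in $r$.

Suppose $S'=gS+O(\epsilon^j)$ with $g$ tame. Repeated differentiation gives $\mathcal D_1S=g_1S+O(\epsilon^j)$ with $g_1$ tame. Substituting into (16), first for $j=1$ and then for $j=2$, yields $S'=gS+o(\epsilon^2)$ for a new tame $g$. Solving this equation gives

$$
\tilde\nu=e^{-\ell}+o(\epsilon^2),\qquad \ell(z,r)=F(z)+G(r).
$$

Here $F$ is a tame polynomial, and $G$ is a tame Laurent polynomial plus a bounded multiple of $\log|r|$. Let $F_k,G_k$ be the coefficients of $z^k,r^k$. Since $\tilde\nu\to\nu_0$, we have $F_2,G_2\to\frac12$.

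**Step 2: An equation for the log-density.** For a distribution $S$, put

$$
[S]=S(z,r)S(z^*,r^*)-S(z,r^*)S(z^*,r).
$$

This is quadratic in $S$ and vanishes on products. If $S$ is a product, then $[S+\delta H]=2\delta[S,H]+\delta^2[H]$, where $[\cdot,\cdot]$ is the associated bilinear form.

Apply this with $S=\tilde\nu$ and with $S=e^{-\ell}$, taking $H=(\Psi_*^{-1}S-S)/\delta$. The two choices of $S$ differ by $o(\epsilon^2)$, and so do the two bounded choices of $H$. For $p=e^{-\ell\circ\Psi}\det D\Psi$, (8) therefore gives

$$
[p]=[\nu]+o(\delta\epsilon^2)=o(\delta\epsilon^2).
$$

Apply the identity $\log u-\log v=(u-v)\int_0^1(tu+(1-t)v)^{-1}dt$ to the two terms of $[p]$. The integral is bounded in $C^\infty$. Differentiating in $z$ and $r$, we conclude that $\partial_z\partial_r\log p=o(\delta\epsilon^2)$ as distributions.

By Taylor's formula,

$$
\delta^{-1}(\ell\circ\Psi-\ell-\log\det D\Psi)=\Pi+O(\epsilon^3),
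$$

where $\Pi$ is a tame polynomial in $z,r,1/r$. Since $\Pi$ lies in a fixed finite-dimensional space,

$$
\text{the coefficient of }z^ir^j\text{ in }\Pi\text{ is }o(\epsilon^2)\text{ for all }i,j\ge1.\tag{17}
$$

**Step 3: Sizes of the coefficients.** Give $\log|r|$ degree zero. In Taylor's formula, a term of $\ell$ of degree $k$ combines with $N\ge1$ monomials of $\zeta$, of degrees $i_1,\dots,i_N$. The resulting term of $\Pi$ has degree $k+1+i$, where $i=N-1+\sum_a(i_a-2)$. Its coefficient is that of the original term multiplied by

$$
O\Big(\delta^{N-1}\prod_a\epsilon^{(i_a-2)_+}\Big).
$$

This factor is $O(\epsilon^{i_+})$, and it is $O(\epsilon^{i+1})$ if some $i_a<2$. The log-determinant obeys the same rule with $k=0$.

Let $B_k=\max_{j\ge k}\max(|F_j|,|G_j|)$. For $k\ge3$, (10) shows that the coefficients of $z^{k-1}r^2$ and $zr^k$ in $\xi\cdot\nabla\ell$ are $-\eta kF_k$ and $\eta kG_k$. In $\Pi$, the terms of $\ell$ of degree at least $k$ contribute these amounts plus $o(B_k)$. All other terms contribute $O(\epsilon B_{k-1}+\epsilon^2B_{k-2}+\epsilon^3)$. Apply (17) at $k$ and at every larger index, and absorb $o(B_k)$. This gives

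$$
B_k\le C(\epsilon B_{k-1}+\epsilon^2B_{k-2})+o(\epsilon^2).
$$

Consequently $B_3=O(\epsilon)$, $B_4=O(\epsilon^2)$ and $B_5=o(\epsilon^2)$.

We can now compute the parts of $\Pi$ of degrees four and five, with errors $o(\epsilon)$ and $o(\epsilon^2)$ respectively. By the rule above, only the terms of degrees $2,3,4$ in $\ell$ and $\zeta$ matter. Each of their coefficients of degree $k$ may also be changed by $o(\epsilon^{k-2})$.

**Step 4: A term that cannot vanish.** Let $(U_i,V_i)$ be the part of $\delta\zeta$ of degree $i$. Within the errors just described, the parts of $\delta\Pi$ of degrees four and five are

$$
zU_3+rV_3+\tfrac12(U_2^2+V_2^2)+3F_3z^2U_2+3G_3r^2V_2\tag{18}
$$

and

$$
\begin{aligned}
&zU_4+rV_4+U_2U_3+V_2V_3+3F_3(z^2U_3+zU_2^2)\\
&\qquad+3G_3(r^2V_3+rV_2^2)+4F_4z^3U_2+4G_4r^3V_2.
\end{aligned}\tag{19}
$$

From now on divide $\lambda_j$ and $\tau_j$ by $\gamma_j$, keeping the same names. To the required accuracy, $U_i+a_jV_i$ is the $i$th term of (14) at $y=z+a_jr$. Both $\tau_j/\delta$ tend to $\eta$, so we may replace both $\tau_j$ by $\tau=\eta\delta$. Then

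$$
U_2=\tfrac\tau2(z^2-2r^2),\qquad V_2=\tfrac\tau2(2zr+\sigma r^2).
$$

Only $zU_3+rV_3$ contributes to $z^3r$ in (18). Its coefficient is

$$
\frac{\tau(\lambda_1-\lambda_2)(1-3a_1a_2)}{6(a_2-a_1)}=\frac{5\tau(\lambda_2-\lambda_1)}{6(a_2-a_1)}.
$$

By (17), $\lambda_2-\lambda_1=o(\epsilon)$. We may therefore use a single scalar $\lambda$, and $\epsilon\asymp|\lambda|+|\tau|$. Put $w=\tau-\lambda$. From $a_j^2=\sigma a_j-2$ and $a_j^3=(\sigma^2-2)a_j-2\sigma$ we get

$$
\begin{aligned}
U_3&=\tfrac{\tau w}6(z^3-6zr^2-2\sigma r^3),\\
V_3&=\tfrac{\tau w}6\big(3z^2r+3\sigma zr^2+(\sigma^2-2)r^3\big),\\
U_4&=\tfrac{\tau w(2w-\tau)}{24}(z^4-12z^2r^2-8\sigma zr^3+\cdots),\\
V_4&=\tfrac{\tau w(2w-\tau)}{24}(4z^3r+6\sigma z^2r^2+\cdots),
\end{aligned}
$$

where the dots contain higher powers of $r$.

The coefficients of $z^2r^2$ and $zr^3$ in (18) are $-\tau(w/2+3F_3)$ and $\tau(\sigma w/6+\sigma\tau/2+3G_3)$. By (17),

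$$
F_3=-w/6+o(\epsilon),\qquad G_3=-\sigma(w+3\tau)/18+o(\epsilon).
$$

The coefficient of $z^2r^3$ in (19) is

$$
\tau\Big\{\frac{\sigma w(4\tau-w)}6-\sigma wF_3+3G_3\Big(\frac w2+\tau\Big)\Big\}
=-\frac{\sigma\tau}{12}(\lambda^2+\lambda\tau+4\tau^2)+o(\delta\epsilon^2).
$$

The quadratic form is positive definite and $\sigma\ne0$. This coefficient therefore has exact order $\delta\epsilon^2$, contradicting (17). Part (b) follows.

### B.3 Global identifiability

Put $y_j=Z+a_jR$. For $(t_1,t_2)\ne0$, let $X_j=e^{t_jy_j}$ if $t_j\ne0$ and $X_j=y_j$ otherwise. Suppose $X$ is an invertible linear mixture of independent variables $u_1,u_2$.

First suppose that the mixing matrix has no zero entry, and say $t_1\ne0$. Since $X_1$ has essential infimum zero, we can shift and rescale so that $X_1=u_1+u_2$, where each $u_l$ has essential infimum zero. Write $X_2=b_0+b_1u_1+b_2u_2$. On the support, $X_1\to0$ forces $X_2\to b_0$. Sending $t_1Z\to-\infty$ with $R$ fixed shows that $t_2\ne0$ and $b_0=0$. Positivity then gives $b_1,b_2>0$. Hence $\log(X_2/X_1)=t_2y_2-t_1y_1$ is bounded, which is impossible.

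So some $X_j$ is a multiple of one source. Given $y_j=v$, the other channel $X_i$ then has a fixed law shifted by a multiple of $X_j$. The conditional density of $R$ is proportional to

$$
C_\pm|r|^{q-1}\exp\{(b+a_jv)r-(1+a_j^2)r^2/2\}.
$$

Let $|v|\to\infty$, with $a_jv$ in a half-line on which $f_R>0$. Since $y_i=v+(a_i-a_j)R$, the conditional law of $y_i-3v/(1+a_j^2)$ tends to a nondegenerate normal law.

If $t_i\ne0$, the conditional interquartile range of $X_i$ tends to $0$ or $\infty$, although it must be constant. If $t_i=0$, the conditional median grows linearly in $v$, although it must be affine in $e^{t_jv}$. Both cases are impossible. ∎

## Appendix C: Proof of Theorem 2

**Upper bounds.** Combine (4) with Theorem 1. In the exceptional case, Jensen's inequality gives

$$
E_m\|\hat\theta-\theta\|^2\le C\,E_m\,d(P_{\hat m},P_m)^{2/3}\le Cn^{-1/3}.
$$

We take $\rho_0$ small enough that $\kappa$ is Lipschitz in $W$.

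**Two-point bounds.** If two laws have squared Hellinger distance at most $c/n$ for small enough $c$, their $n$-fold products are within $1/2$ in total variation. Under one of them, any estimator errs by at least half the parameter separation with probability at least $1/4$.

For (a), approximate $\nu_0$ by a product law whose density has a smooth square root with compact support in $\Omega_0$. With this source law fixed, the Hellinger distance is $O(\|\theta-\tilde\theta\|)$ near $\theta_0$. Perturbing $\lambda$ or $W$ by $cn^{-1/2}$ gives the lower bounds.

**Construction for (b).** We may assume $b\ne0$. If $b=0$, a small change in $b$ leaves $\theta_0$ fixed and moves $\nu_0$ by less than $\rho/2$.

Let $e_t(y)=(e^{ty}-1)/t$. For $s=(z,r)$, define $u_1,u_2$ and the map $\Gamma_t$ by

$$
e_t(z+a_jr)=u_1+(a_j-bt)u_2,\qquad
\Gamma_t(s)=\big(e_t^{-1}(u_1)+tq,\ e_{\sigma t}^{-1}(u_2)\big).\tag{20}
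$$

The map $\Gamma_t$ is injective on its domain. Expansion gives

$$
u_1=z+t(\tfrac12z^2-r^2+br)+O(t^2),\qquad u_2=r+t(zr+\tfrac\sigma2r^2)+O(t^2).
$$

Hence $\Gamma_t=\mathrm{id}+t\Theta+O(t^2)$, with $\Theta$ as in (5).

The second component $\Gamma_{t,2}$ vanishes on $r=0$. When $|t|(1+\|s\|)$ is small, $\Gamma_{t,2}/r$ is thus smooth and close to one, and $D\Gamma_t$ is close to the identity. By (3),

$$
f(\Gamma_t)\det D\Gamma_t=f\,e^{\Xi_t}
$$

in this region, where $\Xi_t(s)$ is smooth in $(t,s)$. Its first three $t$-derivatives are bounded by $C(1+\|s\|)^C$. Also $\Xi_0=0$, and $\partial_t\Xi_t|_{t=0}=0$ by (6). Therefore

$$
|\Xi_t|\le Ct^2(1+\|s\|)^C,\qquad|\Xi_t-\Xi_{-t}|\le C|t|^3(1+\|s\|)^C.\tag{21}
$$

Let $\chi_L$ be a product of smooth one-dimensional cutoffs. Each takes values in $[0,1]$, equals one on $[1-L,L-1]$, vanishes outside $[-L,L]$, and has derivative bounded by $C$. For small $|t|L$, let $s$ be such that $\Gamma_t(s)$ has the product density $\chi_L^2f/N_L$, where $N_L$ normalizes it. Define $x$ from $s$ by (2).

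The variables $u_1,u_2$ are independent, and $e_t(z+a_jr)$ is affine in $T_{t\gamma_j}(x_j)$. So this is a Box–Cox ICA model $m_{t,L}$, with compact support and

$$
\lambda=t\gamma,\qquad\kappa=\frac{a_1-bt}{a_2-bt}.
$$

(If the Gaussian source is listed second, $\kappa$ is the reciprocal.) Both have nonzero derivative at $t=0$. After normalizing the rows of $W$, the model lies in $\mathcal N_\rho$ for large $L$ and small $|t|L$. The density of $s$ satisfies

$$
\sqrt{p_{t,L}}=N_L^{-1/2}\,\chi_L(\Gamma_t)\,e^{\Xi_t/2}\sqrt f.\tag{22}
$$

Take $t>0$ small and $L=\log^2(1/t)$. On $\|s\|_\infty\le L/2$, the cutoffs for $t$ and $-t$ both equal one. There (21) gives

$$
|\sqrt{p_{t,L}}-\sqrt{p_{-t,L}}|\le Ct^3(1+\|s\|)^C\sqrt f.
$$

Outside this square both laws have mass $O(e^{-cL})=o(t^6)$. Their squared Hellinger distance is thus $O(t^6)$, while $\lambda$, $\kappa$ and hence $W$ differ by at least $ct$. Choosing $t=cn^{-1/6}$ proves (b). ∎

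## Appendix D: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** For (a), restrict the minimum-distance estimator to models with the known exponent. Inequality (4) still holds, and Theorem 1(a) applies.

For (b), use $m_{t,L}$ with $L$ fixed. In (22), the factor multiplying $\sqrt f$ is smooth in $(t,s)$ and compactly supported in $s$. The family is therefore differentiable in quadratic mean, with continuous Fisher information $I_L(t)$. Since $\partial_t\Xi_t|_{t=0}=0$,

$$
0<I_L(0)=\frac4{N_L}\int(\Theta\cdot\nabla\chi_L)^2f\le e^{-L^2/2+CL}.
$$

The upper bound holds because $\nabla\chi_L$ vanishes on $\|s\|_\infty<L-1$. For large $L$ and small enough $t_L$, it follows that $\kappa'(t)^2/I_L(t)\ge e^{L^2/3}$ on $|t|<t_L$.

We now use the almost-everywhere convolution theorem (van der Vaart, 1998, Theorem 8.9). Suppose a family is differentiable in quadratic mean with $I(t)>0$, the function $\kappa$ is differentiable, and $\sqrt n(\hat\kappa-\kappa(t))$ has a limit law at every $t$. Then for almost every $t$ that law has $N(0,\kappa'(t)^2/I(t))$ as a convolution factor. This gives $v_t\ge e^{L^2/3}$. ∎

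**Proof of Theorem 4.** Repeat the construction of Appendix C with $s=(z,r_2,\dots,r_T)$ and common exponent $t$. Replace (20) by

$$
u_k=e_t(z+r_k)-e_t(z)\quad(k\ge2),\qquad u_1=e_t(z)-t\sum_{k\ge2}u_k,
$$

$$
\Gamma_t(s)=\Big(e_t^{-1}(u_1)+t\sum_{k\ge2}q_k,\ e_t^{-1}(u_2),\dots,e_t^{-1}(u_T)\Big).
$$

Then $\Gamma_t=\mathrm{id}+t\Theta+O(t^2)$, now with $\Theta=\big(\sum_k(q_k-r_k),\,zr_2,\dots,zr_T\big)$. The joint source density $f$ satisfies

$$
\operatorname{div}(\Theta f)/f=-z\sum_k(q_k-r_k)+z\sum_k(q_k-r_k)=0.
$$

For $k\ge2$, the component $\Gamma_{t,k}$ vanishes on $r_k=0$, so (21) and (22) hold as before. Gamma tails give the same bound $O(e^{-cL})$. The models at $\pm t$ therefore have squared Hellinger distance $O(t^6)$.

Their exponents differ by $2t$ in each channel, and the first rows of $WA_0$ are $(1,\mp t,\dots,\mp t)$. The two-point bound with $t=cn^{-1/6}$ completes the proof. ∎

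## References

Achard, S. and Jutten, C. (2005). Identifiability of post-nonlinear mixtures. *IEEE Signal Process. Lett.* 12, 423–426.

Bickel, P. J. and Doksum, K. A. (1981). An analysis of transformations revisited. *J. Amer. Statist. Assoc.* 76, 296–311.

Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. *J. Roy. Statist. Soc. B* 26, 211–252.

Buchholz, S., Besserve, M. and Schölkopf, B. (2022). Function classes for identifiable nonlinear independent component analysis. arXiv:2208.06406.

Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. *Ann. Statist.* 34, 2825–2855.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Process.* 36, 287–314.

Gyotoku, Y. (2026). The independence-preserving property and planar web geometry. arXiv:2607.20646.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2844–2870.

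Hinkley, D. V. and Runger, G. (1984). The analysis of transformed data. *J. Amer. Statist. Assoc.* 79, 302–309.

Hoover, W. G. (1985). Canonical dynamics: Equilibrium phase-space distributions. *Phys. Rev. A* 31, 1695–1697.

Jalili, L., Liu, J., Calhoun, V. D. and Lin, L.-H. (2026). AdaptICA: Data-adaptive transformation learning for independent component analysis. arXiv:2607.21901.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6, 243–284.

Taleb, A. and Jutten, C. (1999). Source separation in post-nonlinear mixtures. *IEEE Trans. Signal Process.* 47, 2807–2820.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wolfowitz, J. (1957). The minimum distance method. *Ann. Math. Statist.* 28, 75–88.

Xiao, W., Fang, Y., Chen, H., Jia, S., Calhoun, V. D. and Bi, Y. (2026). Identifiable but hard to estimate: Rotation in equally spaced overcomplete ICA. arXiv:2611.11852.

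Zhang, K. and Hyvärinen, A. (2009). On the identifiability of the post-nonlinear causal model. *Proc. UAI 2009*. arXiv:1205.2599.
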